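# Sparse Equilibrium Closures: Few Inequalities Describe the Pure Nash Equilibria of Smoothed Integer Programming Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dragotto and Scatamacchia proved that the inequalities generated by all best responses determine the convex hull of the pure Nash equilibria of an integer programming game. This family is generally exponential. We prove a quantitative closure theorem for games whose linear payoff coefficients are randomly perturbed. For every game, the expected number of inequalities needed is at most a polynomial times a geometric quantity $W$ that measures the players' incentive to coordinate. This quantity ignores each player's own payoff terms and all pairwise zero-sum interactions. For quadratic games whose symmetrized interaction matrix has a fixed number of positive eigenvalues, $W$ is polynomial in the ratio of interaction strength to noise, and the bound is tight up to logarithms. The gain can be exponential, and it requires deviations that are not best responses. We also give an algorithm whose number of rounds is nearly optimal on every instance, and an extension to mixed-integer games.

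## 1 Introduction

A planner who recommends the best stable outcome to self-interested agents has two tasks. It must find a Pure Nash Equilibrium (*PNE*), and it must rule out every outcome that looks better. An outcome is ruled out by a profitable deviation, and one deviation may rule out many outcomes at once. The number of deviations needed is therefore the size of the planner's certificate. In this work, we bound this number for Integer Programming Games (*IPGs*).

**Definition 1 (IPG).** Each player $i=1,\dots,n$ chooses $x^i$ from a finite nonempty set $\mathcal X^i=\{x^i\in\mathbb Z^m: A^ix^i\le b^i\}$ and maximizes a real payoff $u^i(x^i,x^{-i})$, where $x^{-i}$ collects the choices of the others. We write $\mathcal X=\prod_i\mathcal X^i$ and $d=nm$.

Every *deviation* $(i,y^i)$ with $y^i\in\mathcal X^i$ yields the *equilibrium inequality*
$$u^i(y^i,x^{-i})\le u^i(x^i,x^{-i}),\tag{1}$$
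which holds at every PNE. The closure theorem of Dragotto and Scatamacchia [9, Theorem 1] states that the inequalities (1) of all best responses determine the convex hull of the PNEs. It implies that their cutting plane algorithm, *ZERO Regrets*, terminates. However, the only bound it gives is the number of best responses.

**Literature.** IPGs originate with Köppe et al. [14], and deciding whether they have a PNE is $\Sigma_2^p$-complete [6], even for knapsack games [9]. The approach of [9] has since been extended in two directions. Hao et al. [11] proved a closure theorem for shared constraints, with one conditional inequality per strategy. Duguet et al. [10] used best-response cuts in mixed-integer games, and proved finite termination when only finitely many best-response sets occur. To our knowledge, no earlier work shows that a polynomial family suffices for a general class of IPGs with exponentially many best responses. For mixed equilibria, Zhang and Sandholm [22] showed that generating best responses can take exponentially long.

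Our model of noise is that of smoothed analysis [21], as applied to discrete optimization by Beier and Vöcking [1]. Noise does not make general bimatrix games easy [3]. Our structural parameter is related to the rank hierarchy of Kannan and Theobald [12], which measures the distance of a game from zero-sum. For zero-sum games without ties, our argument reduces to the classical fact that a tournament has a dominating set of logarithmic size (see [16]). Cai [5] used a related halving argument with an NP oracle.

**Contributions.** We obtain the following results.

(i.) We strengthen the closure theorem. For every IPG with randomly perturbed linear coefficients, the expected number of inequalities needed, plus the expected number of PNEs, is
$$O\big(nk^3(1+\ln|\mathcal X|)\,L\,W\big)$$
(Theorem 1). Here $k\le d$ bounds the number of directions in which players gain from coordinating, $L$ is a logarithmic term, and $W$ is an explicit integral. Payoffs and constraints are arbitrary.

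(ii.) We show what cannot be improved. Without noise, or with best responses only, exponentially many inequalities may be necessary even when $W=1$ (Proposition 4). For each fixed $k$, the linear dependence on $W$ is optimal (Proposition 5).

(iii.) We give a randomized algorithm that computes the closure and all PNEs. On every IPG, perturbed or not, its expected number of rounds is within a factor $O(\ln|\mathcal X|)$ of the size of the smallest possible output (Theorem 2).

(iv.) We extend the bound to mixed-integer games, with polylogarithmic dependence on the accuracy (Theorem 3).

Section 2 fixes the notation, Section 3 proves the closure theorem, and Section 4 presents the algorithm and the extension. Section 5 evaluates $W$ for quadratic and knapsack games, and Section 6 concludes.

## 2 Definitions

Norms are Euclidean unless indicated otherwise, and $B>0$ is an upper bound on the diameter of $\mathcal X$.

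**Equilibria and Closures.** Let $\mathcal N(G)$ be the set of PNEs of a game $G$. As in [9], auxiliary variables $z=z(x)$ make the inequalities (1) linear on the lifted set $\mathcal K=\{(x,z(x)):x\in\mathcal X\}$. The *perfect equilibrium formulation* is
$$\mathcal E=\operatorname{conv}\{(x,z)\in\mathcal K: x\in\mathcal N\}.$$
This is the convention of [11]. The arXiv version of [9] instead takes all points of $\operatorname{conv}\mathcal K$ that project into $\operatorname{conv}\mathcal N$, and that set can be too large. For $u^i=2x^1x^2-x^i$ on $\{0,1\}^2$ with $z=x^1x^2$, it contains $(\frac12,\frac12,0)$, which violates the inequality $0\le 2z-x^1$ of type (1).

A family of deviations is *complete* if the profiles satisfying its inequalities are exactly the PNEs. Its *closure*, the convex hull of the points of $\mathcal K$ satisfying these inequalities, then equals $\mathcal E$. Let $\tau(G)$ be the smallest size of a complete family. The theorem of [9] bounds $\tau(G)$ by the number of best responses.

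A game has *no ties* if $u^i(y^i,x^{-i})\ne u^i(x)$ whenever $y^i\ne x^i$.

**Coordination.** Consider the Nikaidô–Isoda function [19] and its negated symmetrization,
$$\Psi(x,y)=\sum_{i=1}^n\big[u^i(y^i,x^{-i})-u^i(x)\big],\qquad \Gamma(x,y)=-\Psi(x,y)-\Psi(y,x).$$
Thus $\Gamma(x,y)$ is positive if the players prefer to stay at $x$ when the others play $x$, and at $y$ when the others play $y$.

A term of $u^i$ that depends only on $x^i$, or only on $x^{-i}$, does not contribute to $\Gamma$. Neither does a term $h(x^i,x^l)$ that player $l$ pays to player $i$. In particular, $\Gamma=0$ in two-player zero-sum games.

**Definition 2 (Coordination Matrix).** A matrix $H\in\mathbb R^{k\times d}$, with $1\le k\le d$, is a *coordination matrix* of $G$ if
$$\Gamma(x,y)\le\|H(x-y)\|^2\qquad\text{for all }x,y\in\mathcal X.\tag{2}$$

Every IPG has one, for instance a large multiple of the identity. We allow $H=0$. Given $H$, fix $0<\delta\le\Delta$ such that $\|H(x-y)\|\le\Delta$ for all $x,y\in\mathcal X$, and $\|H(x-y)\|\ge\delta$ whenever $\Gamma(x,y)>0$. If $\Gamma$ is integer-valued, (2) allows $\delta=1$. We set
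$$L=\ln\frac{2(k+1)\Delta}{\delta}>1.$$

**Perturbations.** For $p=(p^1,\dots,p^n)\in\mathbb R^d$, the game $G_p$ has payoffs $u^i_p(x)=u^i(x)+(p^i)^\top x^i$. Its Nikaidô–Isoda function is $\Psi_p(x,y)=\Psi(x,y)+p^\top(y-x)$, so $\Gamma$ does not depend on $p$. We draw $p$ from an upper semicontinuous density $\rho$, such as a Gaussian or the uniform density on a closed cube. For a compact convex set $K\subset\mathbb R^d$, let
$$\mathcal W(K)=\int_{\mathbb R^d}\max_{a\in K}\rho(q-a)\,dq,\qquad\text{and put}\qquad W=\mathcal W\big(2H^\top H\operatorname{conv}\mathcal X\big).\tag{3}$$
The functional $\mathcal W$ is monotone, invariant under translations, and equal to $1$ on singletons. It is the Shtarkov integral of information theory. For Gaussian noise it is the Wills functional of convex geometry, up to scaling; see Mourtada [18].

## 3 Covering Profiles and Sparse Closures

We first express the size of the closure through a fractional packing problem. We then bound the expected packing number by comparing different perturbations of the same game.

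### 3.1 Covers and Packings

Let $X$ be a finite nonempty set with a reflexive relation "$y$ covers $x$". A *cover* is a set $D\subseteq X$ whose elements together cover $X$. A *packing* is a function $\nu:X\to\mathbb R_{\ge0}$ such that every $y\in X$ covers elements of total weight at most $1$. For $Y\subseteq X$, let $\theta(Y)$ be the maximum of $\nu(Y)$ over all packings, and let $\theta=\theta(X)\ge1$.

We recall the greedy argument of Lovász [15]. Let $Y\neq\emptyset$, and let $a$ be the largest number of elements of $Y$ covered by a single element of $X$. Putting weight $1/a$ on each element of $Y$ gives a packing. Hence
$$\text{some element of $X$ covers at least $|Y|/\theta$ elements of }Y.\tag{4}$$
After $t$ greedy choices, at most $|X|\mathrm e^{-t/\theta}$ elements are uncovered. Thus there is a cover with
$$|D|\le(1+\ln|X|)\,\theta.\tag{5}$$

**Definition 3 (Covering Profile).** In an IPG, a profile $y$ *covers* a profile $x$ if $y=x$, or if $x$ violates the inequality (1) of $(i,y^i)$ for some player $i$.

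**Proposition 1.** *Consider an IPG. Every cover $D$ contains $\mathcal N$ and yields a complete family $F(D)$ with $|F(D)|+|\mathcal N|\le(n+1)|D|$. Moreover,*
$$\theta\le\tau+|\mathcal N|\le(n+1)(1+\ln|\mathcal X|)\,\theta.$$

*Proof.* Put into $F(D)$ the $n$ deviations $(i,y^i)$ of each $y\in D$. Every profile outside $D$ violates one of their inequalities, so $\mathcal N\subseteq D$. For each profile in $D\setminus\mathcal N$, add one profitable best response. The resulting family is complete and has the stated size, and (5) gives the upper bound.

Conversely, extend each deviation of a smallest complete family to a profile. These profiles and the PNEs form a cover. The total weight of a packing is at most the size of any cover. ∎

### 3.2 Packings under Noise

We work in a slightly more general setting, which Section 4.1 also needs. Let $X\subset\mathbb R^d$ be finite. For each $p\in\mathbb R^d$, suppose we have a reflexive relation "$y$ covers $x$ at $p$", and that for each pair $(x,y)$ the set of such $p$ is Borel. We write $\theta_p$ for the corresponding packing numbers.

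Let $H\in\mathbb R^{k\times d}$ and $0<\delta\le\Delta$ be such that $HX$ has diameter at most $\Delta$ and the following conditions hold.

- **(C1)** If $y$ does not cover $x$ at $p$, and $x$ does not cover $y$ at $p'$, then $(p'-p)^\top(x-y)\le\|H(x-y)\|^2$.
- **(C2)** For almost every $p$, whenever $\|H(x-y)\|<\delta$, one of $x$ and $y$ covers the other at $p$.

We define $L$ and $W$ as in Section 2, with $X$ in place of $\mathcal X$.

**Lemma 1.** *Let $h\ge2$, and suppose $\theta_{p_j}(Y_j)>h(h-1)$ for $j=1,\dots,h$. Then there are $x_j\in Y_j$ such that, for all $l\ne j$, $x_l$ does not cover $x_j$ at $p_j$.*

*Proof.* Draw the points $x_j\in Y_j$ independently, with probabilities proportional to a packing that attains $\theta_{p_j}(Y_j)$. Given $x_l$, the probability that it covers $x_j$ at $p_j$ is at most $1/\theta_{p_j}(Y_j)<1/(h(h-1))$. A union bound over the $h(h-1)$ ordered pairs concludes the proof. ∎

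Put $T=k(k+1)$ and $V=\operatorname{conv}(HX)$. Call a set $Y\subseteq X$ *heavy at $p$* if $\theta_p(Y)>T$. For $c\in\mathbb R^k$, define
$$R_p(c)=\min_{Y\text{ heavy at }p}\ \max_{x\in Y}\|Hx-c\|,$$
with $R_p(c)=\infty$ if no set is heavy. This is the radius of the smallest ball around $c$ that contains the image of a heavy set, an analogue of the distance to a measure [7]. It is Borel in $(p,c)$, and it is $1$-Lipschitz in $c$ when finite.

The key step is that these balls have a common point when the perturbation moves together with the center. The proof combines Lemma 1 with the averaging argument behind the extension theorems of Kirszbraun [13], Minty [17], and Debrunner and Flor [8].

**Lemma 2.** *For every $q\in\mathbb R^d$ there is $v\in V$ such that*
$$\|c-v\|\le R_{q-2H^\top c}(c)\qquad\text{for all }c\in\mathbb R^k.$$

*Proof.* Each $c$ with a finite radius restricts $v$ to a compact convex subset of $V$. By Helly's theorem in $\mathbb R^k$, it suffices to treat $k+1$ such centers $c_1,\dots,c_{k+1}$.

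Let $p_j=q-2H^\top c_j$, and let $Y_j$ be a heavy set attaining $R_{p_j}(c_j)$. Apply Lemma 1 with $h=k+1$, and put $g_j=Hx_j$. Then $\|c_j-g_j\|\le R_{p_j}(c_j)$. Since $p_l-p_j=2H^\top(c_j-c_l)$, condition (C1) gives
$$2(c_j-c_l)^\top(g_j-g_l)\le\|g_j-g_l\|^2\qquad\text{for all }j,l.\tag{6}$$

For a probability vector $w$ and $v\in V$, let
$$\Phi(w,v)=\sum_jw_j\big(\|c_j-v\|^2-\|c_j-g_j\|^2\big).$$
At the point $\bar g=\sum_jw_jg_j\in V$, we obtain from (6) that
$$\begin{aligned}\Phi(w,\bar g)&=2\sum_jw_jc_j^\top(g_j-\bar g)-\sum_jw_j\|g_j-\bar g\|^2\\&=\frac12\sum_{j,l}w_jw_l\Big[2(c_j-c_l)^\top(g_j-g_l)-\|g_j-g_l\|^2\Big]\le0.\end{aligned}$$
The function $\Phi$ is continuous, linear in $w$ and convex in $v$. By the minimax theorem, some $v\in V$ satisfies $\Phi(w,v)\le0$ for all $w$. Hence $\|c_j-v\|\le\|c_j-g_j\|\le R_{p_j}(c_j)$ for all $j$. ∎

Next, we recover the packing number from the radii. Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, and define the nonincreasing function
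$$\kappa(r)=\frac1{\omega_k\max\{r,\delta/2\}^k}\quad\text{for }0\le r\le(k+1)\Delta,\qquad\kappa(r)=0\quad\text{for }r>(k+1)\Delta.$$
In polar coordinates,
$$\int_{\mathbb R^k}\kappa(\|a\|)\,da=1+kL.\tag{7}$$

**Lemma 3.** *For almost every $p$, we have $\theta_p\le T+2\mathrm eT\int_{\mathbb R^k}\kappa(R_p(c))\,dc$.*

*Proof.* Fix $p$ as in (C2). We may assume $\theta_p>T$, so that $X$ is heavy and $R=R_p$ is finite. Since $T\ge2$, Lemma 1 with $h=2$ shows that every heavy set contains two points, neither of which covers the other. Their images under $H$ are at least $\delta$ apart by (C2). Thus $R\ge\delta/2$ everywhere.

Fix $x\in X$ and a unit vector $w\in\mathbb R^k$, and let $r(s)=R(Hx+sw)$. We have $r(0)\le\Delta$, and so $r(s)\le\Delta+s$. Let $s^*$ be the smallest $s>0$ with $s=r(s)$ or $s=k\Delta$. Then $s<r(s)\le(k+1)\Delta$ on $[0,s^*)$, and
$$\Big(\frac{s^*}{r(s^*)}\Big)^k\ge\Big(\frac k{k+1}\Big)^k\ge\frac1{\mathrm e}.$$
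The function $(s/r(s))^k$ is Lipschitz on $[0,s^*]$. Since $|r'|\le1$, almost everywhere on this interval
$$\frac{d}{ds}\Big(\frac s{r(s)}\Big)^k=\frac{ks^{k-1}}{r(s)^k}\Big(1-\frac{s\,r'(s)}{r(s)}\Big)\le\frac{2ks^{k-1}}{r(s)^k}.$$
Therefore $\int_0^{s^*}ks^{k-1}r(s)^{-k}\,ds\ge1/(2\mathrm e)$. Averaging over $w$ on the unit sphere, whose area is $k\omega_k$, gives
$$\int_{\{c\,:\,\|Hx-c\|<R(c)\}}\kappa(R(c))\,dc\ge\frac1{2\mathrm e}.$$

Multiply by $\nu(x)$, where $\nu$ is an optimal packing, and sum over $x$:
$$\frac{\theta_p}{2\mathrm e}\le\int_{\mathbb R^k}\kappa(R(c))\;\nu\big(\{x:\|Hx-c\|<R(c)\}\big)\,dc.$$
By the definition of $R(c)$, the set in the integrand is not heavy, so its weight is at most $T$. ∎

**Proposition 2.** *Under (C1) and (C2), if $p$ has density $\rho$, then $\mathbb E\,\theta_p\le6(k+1)^3LW$.*

*Proof.* By Tonelli's theorem and the translation $q=p+2H^\top c$ for each fixed $c$,
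$$I:=\mathbb E\int\kappa(R_p(c))\,dc=\int\!\!\int\rho(q-2H^\top c)\,\kappa\big(R_{q-2H^\top c}(c)\big)\,dc\,dq.$$
Let $\bar\rho(q)=\max_{v\in V}\rho(q-2H^\top v)$, so that $\int\bar\rho=W$. Fix $q$, take $v$ from Lemma 2, and substitute $c=v+a$. Since $\kappa$ is nonincreasing, the inner integral is at most
$$\int\rho(q-2H^\top a-2H^\top v)\,\kappa(\|a\|)\,da\le\int\bar\rho(q-2H^\top a)\,\kappa(\|a\|)\,da.$$
The right-hand side does not involve $v$. Integrating it over $q$ and using (7) gives $I\le(1+kL)W$.

By Lemma 3, $\mathbb E\,\theta_p\le T\big(1+2\mathrm e(1+kL)W\big)$. Since $k,L,W\ge1$, this is at most $T(\frac12+2\mathrm e)(k+1)LW\le6(k+1)^3LW$. ∎

### 3.3 The Sparse Closure

We can now prove the main result.

**Theorem 1.** *Consider an IPG $G$ with a coordination matrix $H\in\mathbb R^{k\times d}$.*

*(i.) If $p$ has density $\rho$, then*
$$\mathbb E\big[\tau(G_p)+|\mathcal N(G_p)|\big]\le6(n+1)(k+1)^3(1+\ln|\mathcal X|)\,L\,W.$$

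*(ii.) If $G$ has no ties, then, without any perturbation,*
$$\tau(G)+|\mathcal N(G)|\le2(n+1)(1+\ln|\mathcal X|)\,|H\mathcal X|.$$

*Proof of (i.)* Use the relation of Definition 3 in each game $G_p$. By Propositions 1 and 2, it suffices to verify (C1) and (C2).

Suppose $y$ does not cover $x$ at $p$, and $x$ does not cover $y$ at $p'$. Then $\Psi_p(x,y)\le0$ and $\Psi_{p'}(y,x)\le0$. Adding these gives $(p'-p)^\top(x-y)\le\Gamma(x,y)$, and (2) yields (C1).

For $p$ outside finitely many hyperplanes, $G_p$ has no ties. Take such a $p$, and suppose neither of $x$ and $y$ covers the other. Then $x\ne y$. All terms of $\Psi_p(x,y)$ and $\Psi_p(y,x)$ are nonpositive, and those with $x^i\ne y^i$ are negative. Hence $\Gamma(x,y)>0$, so $\|H(x-y)\|\ge\delta$. This is (C2).

*Proof of (ii.)* By the previous paragraph at $p=0$, if $Hx=Hy$, then one of $x$ and $y$ covers the other. Lemma 1 with $h=2$ gives $\theta(Y)\le2$ for every set $Y$ on which $x\mapsto Hx$ is constant. Thus $\theta\le2|H\mathcal X|$, and Proposition 1 applies. ∎

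Theorem 1 bounds two descriptions of $\mathcal E$ at once. It is the closure of $\tau$ inequalities. It is also the projection of a simplex with $|\mathcal N|$ vertices, which is a linear formulation without integrality constraints.

For Gaussian noise, $W$ is easy to estimate. We include a proof of the following standard property of the Wills functional.

**Proposition 3.** *Let $p\sim N(0,\sigma^2I)$. If $K$ is compact and convex and $J$ is a segment of length $\ell$, then $\mathcal W(K+J)\le\big(1+\ell/(\sqrt{2\pi}\,\sigma)\big)\mathcal W(K)$. In particular, if $2H^\top H\operatorname{conv}\mathcal X$ lies in a Minkowski sum of segments of lengths $\ell_1,\dots,\ell_s$, then*
$$W\le\prod_{j=1}^s\Big(1+\frac{\ell_j}{\sqrt{2\pi}\,\sigma}\Big).$$

*Proof.* The function $f(q)=\max_{a\in K}\rho(q-a)$ decreases with the distance from $q$ to $K$, so it is unimodal on every line. Consider a line parallel to $J$, and let $q_0$ maximize $f$ on it. Adding $J$ to $K$ inserts a plateau of length $\ell$, which increases the integral along the line by $\ell f(q_0)$.

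Choose $a_0\in K$ with $f(q_0)=\rho(q_0-a_0)$. The Gaussian $\rho(\cdot-a_0)$ lies below $f$, so on this line it also peaks at $q_0$. Hence the line integral of $f$ is at least $\sqrt{2\pi}\,\sigma f(q_0)$. Integrating over all parallel lines proves the claim. ∎

Small noise acts as a tie-breaking rule. Suppose the payoffs are integers and $\|p\|<1/B$, which has probability at least $1-d\sigma^2B^2$. Then every PNE of $G_p$ is an exact PNE of $G$, and every strict PNE of $G$ is a PNE of $G_p$.

Theorem 1 differs from the theorem of [9] in that it removes ties and allows deviations that are not best responses. Both changes are necessary.

**Proposition 4.** *For every $m\ge2$ there is a two-player zero-sum IPG $G$ with $\mathcal X^1=\mathcal X^2=\{0,1\}^m$ and payoffs of degree at most four such that:*

*(i.) $\tau(G)\ge2^{m-1}$;*

*(ii.) if $\|p\|_1<1$, every complete family of best responses of $G_p$ has at least $2^{m-1}$ members, and ZERO Regrets needs at least $2^{m-2}$ iterations on $G_p$;*

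*(iii.) $\tau(G_p)\le9m+6$ for almost every $p$.*

The factor $W$ is also necessary.

**Proposition 5.** *For all $k,U\ge1$ there is a two-player IPG with strategy sets $\{0,\dots,U\}^k$, concave quadratic payoffs, and coordination matrix $H=(I_k\ \ I_k)$ such that, for Gaussian noise with $\sigma=1/3$,*
$$\mathbb E\,\tau(G_p)\ge\frac{(4U/9)^k}{2k+1}\ge\frac{W}{(2k+1)\,18^k}.$$

For fixed $k$, Theorem 1 is thus tight on these games up to a factor $O(\log^2U)$. Both proofs are in the Appendix.

## 4 The Sampling Algorithm and its Oracle

By Proposition 4, an algorithm that adds only best responses cannot attain the bound of Theorem 1. Algorithm 1 instead samples the remaining profiles and adds the deviations that eliminate most of the sample. Sampling the remaining candidates with an NP oracle is an idea from exact learning [4], also used in [5].

> **Algorithm 1: Sampled Covering**
>
> **Data:** An IPG $G$.
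> **Result:** A complete family and the set $\mathcal N$.
>
> 1. Set $D=\emptyset$, $Y=\mathcal X$ and $t=1$.
> 2. Draw $t$ profiles independently and uniformly from $Y$.
> 3. Find $y\in\mathcal X$ covering as many of the $t$ samples as possible.
> 4. Add $y$ to $D$, remove from $Y$ all profiles that $y$ covers, and increase $t$ by one.
> 5. If $Y\ne\emptyset$, go to Step 2.
> 6. Solve the best-response problems at every profile of $D$. Return $F(D)$ and the PNEs in $D$.

**Theorem 2.** *On every IPG, Algorithm 1 returns $\mathcal N$ and a complete family with at most $n+1$ inequalities per round. Its expected number of rounds is at most*
$$20\,\theta\ln(4|\mathcal X|)\le20\ln(4|\mathcal X|)\,(\tau+|\mathcal N|).$$
*On $G_p$ with $p$ drawn from $\rho$, the expected number of rounds is at most $120(k+1)^3\ln(4|\mathcal X|)\,LW$.*

*Proof.* Each round removes at least one profile, so the algorithm ends with a cover. Proposition 1 gives correctness.

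Call a round *good* if it removes at least a fraction $1/(4\theta)$ of $Y$. Consider a round $t\ge t_0=12\,\theta\ln(4|\mathcal X|)$, and condition on the past. By (4), some profile covers at least a fraction $1/\theta$ of $Y$. By Chernoff's bounds, it covers more than $t/(2\theta)$ samples, except with probability at most $\mathrm e^{-t/(8\theta)}$. A profile covering less than a fraction $1/(4\theta)$ of $Y$ reaches $t/(2\theta)$ samples with probability at most $\mathrm e^{-t/(12\theta)}$. Hence the round is good, except with probability at most $(|\mathcal X|+1)/(4|\mathcal X|)\le1/2$.

At most $1+4\theta\ln|\mathcal X|$ good rounds can occur. The expected number of rounds is therefore at most
$$t_0+2(1+4\theta\ln|\mathcal X|)\le20\,\theta\ln(4|\mathcal X|).$$
The remaining claims follow from Propositions 1 and 2, whose conditions were checked in the proof of Theorem 1. ∎

To enumerate all PNEs with the inequalities (1), ZERO Regrets needs at least $\tau/n+|\mathcal N|$ iterations. In expectation, Algorithm 1 thus never needs more than $20n\ln(4|\mathcal X|)$ times as many rounds, and on the perturbed games of Proposition 4 it needs exponentially fewer. Once $\mathcal N$ is known, the best PNE for any welfare function is found by inspection.

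**The Oracle.** Suppose the payoffs are rational and computable in polynomial time. We store $Y$ implicitly through $D$, so that membership in $Y$ is decidable in polynomial time. Steps 3, 5 and 6 then reduce to polynomially many NP queries, that is, to integer programming feasibility problems. For Step 2 we use the theorem of Bellare et al. [2]: with an NP oracle, a uniformly random witness of a yes-instance of an NP relation can be generated in expected polynomial time. The expected work in round $t$ is thus polynomial in $t$ and the input size, counting each solver call as one step.

Gaussian noise needs only finite precision. The relation of Definition 3 depends on the signs of at most $n|\mathcal X|^2$ Gaussian variables, each with standard deviation at least $\sigma$. With probability at least $1-\beta$, all of them exceed $\beta\sigma/(n|\mathcal X|^2)$ in absolute value. Polynomially many digits of $p$ then determine the relation.

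### 4.1 Extensions

We now allow continuous variables, so that the best responses may form a continuum. An *$\varepsilon$-PNE* is a profile at which no player can gain more than $\varepsilon$. Discretizing the strategy sets gives a description with order $\varepsilon^{-m}$ inequalities per player. Proposition 2 reduces this dependence to $\log^2(1/\varepsilon)$.

**Theorem 3.** *Consider a game with nonempty compact strategy sets $\mathcal X^i\subset\mathbb R^m$, continuous payoffs, and a matrix $H$ satisfying (2). Let $p\sim N(0,\sigma^2I)$ and $\varepsilon,\Lambda>0$. There are lists $F_p$ of deviations with*
$$\mathbb E|F_p|=O\Big(nd^4\,W\,\ln^2\big(2+d+B+\|H\|+\Lambda+\sigma^{-1}+\varepsilon^{-1}\big)\Big)$$
*and the following property. Whenever all $u^i_p$ are $\Lambda$-Lipschitz on $\mathcal X$, the profiles satisfying the inequalities of $F_p$ include all PNEs of $G_p$, and all of them are $\varepsilon$-PNEs of $G_p$.*

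*Proof.* Put
$$\mu=\frac\sigma{dB},\qquad\zeta=\frac\varepsilon{4\Lambda},\qquad\eta=\min\Big\{\zeta,\frac{\mu\zeta^2}{4n\Lambda}\Big\}.$$
Let $X$ be a maximal $\eta$-separated subset of $\mathcal X$, so that $|X|\le(1+2B/\eta)^d$. For $x,y\in X$, say that $y$ covers $x$ at $p$ if
$$\|x-y\|<\zeta\qquad\text{or}\qquad\Psi_p(x,y)>\tfrac\mu2\|x-y\|^2.$$

Let $H'=(H^\top H+\mu I)^{1/2}$. Adding two inequalities as in Theorem 1 shows that (C1) holds for $H'$. Condition (C2) holds with $\delta=\sqrt\mu\,\zeta$, and we take $\Delta=\max\{\delta,\|H'\|B\}$. The set $2\mu\operatorname{conv}\mathcal X$ lies in a cube of side $2\sigma/d$. By Proposition 3, the value of (3) for $H'$ and $X$ is therefore at most $(1+1/d)^dW\le\mathrm eW$.

Take a cover $D$ as in (5). For each $y\in D$ and each player $i$, put into $F_p$ both $y^i$ and a best response $\hat y^i$ to $y^{-i}$ in $G_p$. Then $|F_p|=2n|D|$, and Proposition 2 with $k=d$ gives the size bound.

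Every PNE satisfies these inequalities. Conversely, let $x\in\mathcal X$ satisfy them. Choose $\hat x\in X$ within distance $\eta$ of $x$, and $y\in D$ covering $\hat x$. We have $\Psi_p(x,y)\le0$, and $\Psi_p(\cdot,y)$ is $2n\Lambda$-Lipschitz, so $\Psi_p(\hat x,y)\le\mu\zeta^2/2$. Since $y$ covers $\hat x$, this forces $\|\hat x-y\|<\zeta$. Hence $\|x-y\|\le2\zeta$, and for every $a^i\in\mathcal X^i$,
$$u^i_p(a^i,x^{-i})\le u^i_p(\hat y^i,y^{-i})+2\Lambda\zeta\le u^i_p(\hat y^i,x^{-i})+4\Lambda\zeta\le u^i_p(x)+\varepsilon.\qquad∎$$

## 5 Applications

We evaluate $W$ for two benchmark classes considered in [9], with noise $p\sim N(0,\sigma^2I)$.

### 5.1 The Quadratic Game

Let
$$u^i(x)=h^i(x^i)+\sum_{l\ne i}(x^i)^\top C^{il}x^l,$$
where the functions $h^i$ are arbitrary and the matrices $C^{il}$ are rational. This class contains the games of Sagratella [20] and their nonconvex versions. If $C$ is the block matrix $(C^{il})$ with zero diagonal blocks, then $\Gamma(x,y)=(x-y)^\top C(x-y)$.

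**Proposition 6.** *Let $\lambda_1,\dots,\lambda_k$ be the positive eigenvalues of $(C+C^\top)/2$. Theorem 1 holds with $L$ polynomial in the input size and*
$$W\le\prod_{j=1}^k\Big(1+\frac{\lambda_jB}\sigma\Big).$$
*If the variables are binary, then also $W\le\exp(\sqrt d\,\|C\|_F/\sigma)$, where $\|C\|_F$ is the Frobenius norm.*

*Proof.* If there is no positive eigenvalue, take $H=0$. Otherwise, let the rows of $H$ be $\sqrt{\lambda_j}\,w_j^\top$, where the $w_j$ are corresponding orthonormal eigenvectors. Then (2) holds. If $N$ is a common denominator of the entries of $C$, we can take $\delta=N^{-1/2}$ and $\Delta=\max\{\delta,\|H\|B\}$.

Put $M=H^\top H$. The set $2M\operatorname{conv}\mathcal X$ lies in a box with sides $2\lambda_jB$, and Proposition 3 gives the first bound. For binary variables, it also lies in the sum of the segments $[0,2Me_j]$. The second bound follows from $\sum_j\|Me_j\|\le\sqrt d\,\|M\|_F\le\sqrt d\,\|C\|_F$. ∎

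Consider binary games with $|C_{jl}|\le1$. For fixed $k$, the expected closure size is polynomial in $d$ and $1/\sigma$, even if $C$ has full rank. If $|C_{jl}|\le1/d$, it is at most a polynomial times $\exp(\sqrt d/\sigma)$, with no assumption on $k$.

### 5.2 The Knapsack Game

Two players each solve a binary knapsack problem on the same $m$ items. When both select item $j$, the profit of player $i$ changes by an integer $C^i_j$. Let $s_j=C^1_j+C^2_j$.

**Proposition 7.** *In the two-player knapsack game, Theorem 1 holds with $\delta=1$ and*
$$W\le\prod_{j=1}^m\Big(1+\frac{|s_j|}{\sqrt\pi\,\sigma}\Big).$$

*Proof.* With $\xi=x-y$, we have
$$\Gamma(x,y)=\sum_js_j\xi^1_j\xi^2_j\le\sum_j\frac{|s_j|}4\big(\xi^1_j+\operatorname{sgn}(s_j)\,\xi^2_j\big)^2.$$
This defines $H$, with one row per item. The set $2H^\top H[0,1]^d$ is a sum of segments of lengths $\sqrt2\,|s_j|$, and Proposition 3 applies. ∎

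The bound does not involve weights, capacities or base profits. The instances that establish $\Sigma_2^p$-completeness in [9, Theorem 2] have $s_j=0$ for all items but one. For them $|H\mathcal X|\le3$, so by Theorem 1(ii.), any perturbation of the profits that removes ties leaves a closure with $O(m)$ inequalities.

## 6 Concluding Remarks

After a random perturbation of the linear payoffs, the size of the equilibrium closure is governed by the players' incentive to coordinate, and it can be exponentially smaller than the number of best responses.

The results have limits. Theorem 1(i.) holds in expectation for the perturbed game, and $W$ is exponential when strong coordination occurs in many directions. Propositions 4 and 5 show that neither limitation can be removed in general. Moreover, a round of Algorithm 1 costs more than an iteration of ZERO Regrets, and we make no claim about practical running times.

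We leave open whether a deterministic algorithm attains the guarantee of Theorem 2, and whether a similar bound holds for the conditional inequalities of Hao et al. [11].

## Appendix: Lower Bound Proofs

*Proof of Proposition 4.* Let $r=m-1$. Player 1 chooses $(a,s)$ and player 2 chooses $(b,t)$, with $a,b\in\{0,1\}^r$ and $s,t\in\{0,1\}$. Set
$$u^1=-u^2=(s-t+2rst)\,\chi,\qquad\chi=1-2\|a-b\|^2.$$
Thus $\chi=1$ if $a=b$, and $1-2r\le\chi\le-1$ otherwise. The best responses are unique and are listed below. The last column is the best payoff available with last coordinate $0$.

| Player | Opponent's strategy | Best response | Its payoff | Best with last coordinate $0$ |
|---|---|---|---|---|
| 1 | $(b,0)$ | $(b,1)$ | $1$ | $0$ |
| 1 | $(b,1)$ | $(b,1)$ | $2r$ | $2r-1$ |
| 2 | $(a,0)$ | $(a,1)$ | $1$ | $0$ |
| 2 | $(a,1)$ | $(\mathbf 1-a,1)$ | $2r(2r-1)$ | $2r-1$ |

A PNE would need $s=t=1$, $a=b$ and $b=\mathbf 1-a$, so there is none. The payoffs are integers, so every strict comparison persists when $\|p\|_1<1$. For such $p$, the game $G_p$ has the same best responses and no PNE.

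Consider the $2^r$ profiles $((a,0),(a,0))$. In $G$, a deviation of either player to $(a',1)$ gains $1$ if $a'=a$, and loses at least $1$ otherwise. A deviation to $(a',0)$ gains nothing. Hence each inequality (1) removes at most one of these profiles, which proves (i.).

If $\|p\|_1<1$, it remains true in $G_p$ that each deviation with last coordinate $1$ removes at most one of these profiles. All best responses are of this form. ZERO Regrets adds at most two best responses per iteration and must remove every profile. This proves (ii.).

Finally, $H=0$ is a coordination matrix of $G_p$, and $G_p$ has no ties for almost every $p$. Theorem 1(ii.) gives $\tau(G_p)\le6(1+m\ln4)\le9m+6$. ∎

*Proof of Proposition 5.* Let $u^1=u^2=-\|x^1-x^2\|^2$. With $\xi=x-y$, we have $\Gamma(x,y)=4(\xi^1)^\top\xi^2\le\|\xi^1+\xi^2\|^2$, so $H=(I_k\ \ I_k)$ is a coordination matrix. The set $2H^\top H\operatorname{conv}\mathcal X$ is a sum of $k$ segments of length $4\sqrt2\,U$. By Proposition 3,
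$$W\le(1+12U/\sqrt\pi)^k\le(8U)^k.$$

The event $\|p\|_\infty\le1/3$ has probability at least $(2/3)^{2k}$. On this event, consider the $U^k$ profiles $(b-e_1,b)$ with $b\in\{1,\dots,U\}^k$. By deviating to $b+w$, player 1 gains
$$1-\|w\|^2+(p^1)^\top(w+e_1).$$
The gain is positive for $w=0$, so none of these profiles is a PNE. Since $\|w\|_1\le\|w\|^2$ for integer $w$, the gain is at most $\frac43-\frac23\|w\|^2$. It is therefore positive only if $\|w\|^2\le1$, which holds for $2k+1$ integer vectors. The same calculation applies when player 2 deviates to $b-e_1+w$.

Each inequality thus removes at most $2k+1$ of these profiles, and $\tau(G_p)\ge U^k/(2k+1)$ on the event. Hence
$$\mathbb E\,\tau(G_p)\ge\frac{(4U/9)^k}{2k+1}\ge\frac W{(2k+1)\,18^k}.\qquad∎$$
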